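# Tight Rates and Exact Convergence for Gradient Descent with Sparse Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent with any constant stepsize minimizes sparse Fenchel-Young losses, such as the sparsemax, entmax and normmax losses. The known iteration bounds are polynomial in the inverse accuracy. It has been open whether they are tight and whether the loss can reach exactly zero. We show that the worst case has two regimes. For a fixed data margin, we determine the complexity at every stepsize up to polylogarithmic factors. For sparsemax, this replaces $\epsilon^{-1/2}$ by a power of $\log(1/\epsilon)$. For polylogarithmically small margins and large stepsizes, gradient descent can run a binary counter, and the polynomial rates are optimal. We also find the sharp stepsize threshold above which gradient descent reaches *exactly* zero loss on every dataset, and we extend this guarantee to *structured* prediction.

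## 1 Introduction

Gradient descent (GD) often converges with stepsizes too large for the loss to decrease monotonically. Linear classification of separable data is a basic model of this behavior. Wu et al. (2024) showed that logistic regression tolerates every constant stepsize. Bao et al. (2025) extended this to Fenchel-Young losses, and obtained their best rates for **sparse** losses, which vanish once the score exceeds a finite margin. For $n$ examples with data margin $\gamma$, their bound for reaching loss $\epsilon$ has order $n\gamma^{-2}\epsilon^{-a}$, with $a=1/2$ for sparsemax and $a=1/3$ for the Rényi 2-loss.

This leaves three questions open. Is the exponent $a$ optimal? Is a dependence on $n$ necessary? Since a sparse loss attains its minimum, does GD reach it in finitely many steps, as the perceptron does? The last question is delicate because the gradient vanishes continuously at the set of minimizers.

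We answer all three.

- For a **fixed data margin**, we give upper and lower bounds that match up to polylogarithmic factors at every stepsize (§3.1). For sparsemax, the complexity is $n$ up to such factors.
- For a **small data margin** and large stepsizes, we show that the perceptron-type bound is tight in $n$, $\gamma$ and $\epsilon$ simultaneously, up to a cubed logarithm (§3.2). Hence no bound that is polynomial in $n$ and $1/\gamma$ and uniform over large stepsizes can improve the exponent $a$.
- We give the sharp stepsize threshold for **exact convergence**, in terms of the curvature of the negentropy at a vertex. We also treat twice differentiable losses and **structured** prediction with SparseMAP (§4).

**Notation.** Norms are Euclidean, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that depend only on the loss and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

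## 2 Background

### 2.1 Sparse Fenchel-Young losses

Let $\phi:[0,1]\to\mathbb R$ be a strictly convex, continuously differentiable negentropy with $\phi(0)=0$ and $\phi(\mu)=\phi(1-\mu)$. Its binary **Fenchel-Young loss** (Blondel et al., 2020) is
$$\ell(s)=\max_{\mu\in[0,1]}\{-\mu s-\phi(\mu)\}.$$
It vanishes exactly when $s\ge m$, where $m:=-\phi'(0)$ is the **loss margin**.

Define $\psi(r):=-\ell'(m-r)$. This function is continuous and nondecreasing, and on $[0,2m]$ it is the inverse of $\mu\mapsto\phi'(\mu)-\phi'(0)$. In particular,
$$\psi(r)=0\ \ (r\le0),\qquad \psi(m)=\tfrac12,\qquad \psi(r)=1\ \ (r\ge 2m).\tag{1}$$

We assume that, for some $\nu>0$, the ratio $\psi(r)/r^\nu$ has a positive finite limit as $r\downarrow0$. Then $\psi(r)\asymp r^\nu$ and $\ell(m-r)\asymp r^{1+\nu}$ on $[0,2m]$. Our results involve three quantities:
$$a=\frac{\nu}{1+\nu},\qquad b=\frac{(\nu-1)_+}{1+\nu},\qquad \lambda=\lim_{r\downarrow0}\frac r{\psi(r)}=\phi''(0)\in[0,\infty].$$

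The main examples are **$\alpha$-entmax**, with $\phi(\mu)=\frac{\mu^\alpha+(1-\mu)^\alpha-1}{\alpha(\alpha-1)}$; **$\alpha$-normmax**, with $\phi(\mu)=\|(\mu,1-\mu)\|_\alpha-1$; and the **Rényi 2-loss**, with $\phi(\mu)=\log(\mu^2+(1-\mu)^2)$.

| Loss | $\nu$ | $a$ | $b$ | $\lambda$ |
|---|---|---|---|---|
| entmax or normmax, $1<\alpha<2$ | $1/(\alpha-1)$ | $1/\alpha$ | $(2-\alpha)/\alpha$ | $\infty$ |
| sparsemax (2-entmax) | $1$ | $1/2$ | $0$ | $2$ |
| entmax with $\alpha>2$; 2-normmax | $1$ | $1/2$ | $0$ | $1$ |
| Rényi 2-loss | $1/2$ | $1/3$ | $0$ | $0$ |
| normmax, $\alpha>2$ | $1/(\alpha-1)$ | $1/\alpha$ | $0$ | $0$ |

### 2.2 Gradient descent on separable data

An **$(n,\gamma)$-dataset** is a list of signed examples $z_1,\dots,z_n$ with $\|z_i\|\le1$, such that $\langle u,z_i\rangle\ge\gamma>0$ for all $i$ and some unit vector $u$. The dimension is arbitrary and repetitions are allowed. GD on $F(w)=\frac1n\sum_i\ell(\langle w,z_i\rangle)$ is
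$$w_{t+1}=w_t+\sum_{i=1}^n c_{t,i}z_i,\qquad c_{t,i}=\frac\eta n\,\psi(m-\langle w_t,z_i\rangle).\tag{2}$$
Example $i$ is **violated** at time $t$ if $\langle w_t,z_i\rangle<m$. The largest violation and the weight of a step are
$$r_t=\max_i\,(m-\langle w_t,z_i\rangle)_+,\qquad \sigma_t=\sum_i c_{t,i}.$$

> **Definition 1 (Iteration complexity).** $T^\star=T^\star(n,\gamma,\eta,\epsilon)$ is the supremum, over $(n,\gamma)$-datasets, of the first time at which GD started from $w_0=0$ satisfies $F(w_t)\le\epsilon$.

Throughout, $n\ge2$ and $n\epsilon$ is below a small constant depending on the loss. Put
$$U:=n\,(n\epsilon)^{-a}.$$
The perceptron argument of Bao et al. (2025), with slightly finer accounting of $n$, gives
$$T^\star\le C\,(1+1/\eta)\,U/\gamma^2.\tag{3}$$
We reproduce it in App. A.

## 3 Worst-Case Iteration Complexity

### 3.1 Fixed data margin

For fixed $\gamma$ and $\eta$, the correct exponent is $b$, which is always smaller than $a$.

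> **Proposition 1 (Fixed margin).** Let $\Lambda=\log\big(C(1+1/\eta)U/\gamma^2\big)$. For every $\eta>0$,
> $$T^\star\le \frac{C}{\gamma}\left(\frac{24\Lambda}{\gamma^2}\right)^{2/\gamma^2} n\left(1+\frac{(n\epsilon)^{-b}}{\eta}\right).$$
> Conversely, for every $\eta>0$ and $\gamma\le c$,
> $$T^\star\ge c\,n\left(1+\frac{(n\epsilon)^{-b}}{\eta}\right).$$

The proof (App. B.1) rests on a self-improvement property. After GD has moved a long way relative to an earlier violation, the examples that can be violated next are separable with a strictly larger margin. This can be nested at most $2/\gamma^2$ times.

For the losses with $b=0$, the dependence on $1/\epsilon$ is polylogarithmic at every stepsize. For 1.5-entmax with a fixed stepsize, the exponent improves from $2/3$ to the optimal $1/3$. No stepsize avoids the factor $n$.

### 3.2 Small data margin

The upper bound in Prop. 1 is exponential in $1/\gamma^2$. Our main result shows that it cannot be made polynomial.

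> **Proposition 2 (Small margin).** Suppose that
> $$n\ge C\log U,\qquad \gamma\le c\,(\log U)^{-3/2},\qquad \eta\ge C\gamma^{-4}U^{b/a}.$$
> Then
> $$\frac{c\,U}{\gamma^2\log^3U}\ \le\ T^\star\ \le\ \frac{C\,U}{\gamma^2}.$$
> The lower bound is attained in dimension $O(\log U)$.

The hard dataset (App. B.2) has two distinct examples at each of $O(\log U)$ levels. An example at level $j$ is violated once every $2^j$ steps, and it then contributes an update of size proportional to $2^j$. Small updates trigger larger ones, and larger updates undo the progress of smaller ones. One further example stays violated throughout and keeps the loss above $\epsilon$. By (1), satisfied examples contribute exactly zero, so GD follows this schedule without error.

For sparsemax, take $n\asymp\log(1/\epsilon)$, $\gamma\asymp n^{-3/2}$ and any $\eta\ge Cn^6$. Then GD needs $c\,\epsilon^{-1/2}=2^{\Omega(n)}$ steps, although the data margin is inverse polynomial in $n$.

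A polylogarithmically small margin is necessary for this behavior. If $\eta\ge1$ and $\gamma^2\log U/\log\log U\to\infty$, then the two bounds of Prop. 1 differ only by a factor $U^{o(1)}$.

## 4 Exact Convergence

### 4.1 The stepsize threshold

We now fix a dataset and follow the last iterate.

> **Definition 2 (Exact convergence).** GD **converges exactly** if $F(w_T)=0$ for some finite $T$.

> **Proposition 3 (Threshold for exact convergence).** For every $(n,\gamma)$-dataset, initialization and $\eta>0$, the iterates (2) converge to a point of zero loss. Moreover:
> 1. If $\eta>\lambda n/\gamma^2$, then GD converges exactly.
> 2. If $\eta<\lambda n/\gamma^2$ and $\gamma<1$, then exact convergence fails for some $(n,\gamma)$-dataset and initialization.
> 3. On a run that does not converge exactly, $F(w_t)$ decays geometrically if $\nu=1$, and $F(w_t)=\Theta(t^{-1/b})$ if $\nu>1$. The constants here depend on the run.

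The proof is in App. B.3. For the Rényi 2-loss and for normmax with $\alpha>2$, we have $\lambda=0$, so GD converges exactly at **every** stepsize. For sparsemax the threshold is $2n/\gamma^2$. The example in §3.2 lies above this threshold, so exact convergence can be guaranteed and still take exponential time.

### 4.2 Twice differentiable losses

A twice differentiable sparse loss has $\ell''(m)=0$, hence $\nu>1$ and $\lambda=\infty$. Whether a large stepsize gives exact convergence then depends on the order of the quantifiers.

> **Proposition 4 (Data-dependent stepsizes).** Let $w_0=0$.
> 1. For every loss in §2.1 and every $(n,\gamma)$-dataset, there is a finite $\eta_0$ such that GD with any $\eta\ge\eta_0$ converges exactly within $2n/\gamma^2$ steps.
> 2. If $\nu>1$, then for every $n\ge2$ and $\eta>0$ there is an $(n,c)$-dataset on which GD never reaches zero loss.

Thus separability alone suffices for exact convergence, but for these losses the required stepsize has no bound in terms of $n$ and $\gamma$. The proof is in App. B.4.

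### 4.3 Structured prediction

Let $\mathcal Y$ be a finite set of vectors encoding structures, and let $P$ be the orthogonal projection onto their unary coordinates. **SparseMAP** (Niculae et al., 2018) predicts
$$\hat y(\theta)\in\operatorname*{argmax}_{\mu\in\operatorname{conv}\mathcal Y}\ \langle\theta,\mu\rangle-\tfrac12\|P\mu\|^2 .$$
Its loss at a label $y$ is the maximum of this objective minus its value at $y$. Given feature matrices $A_i$ and labels $y_i$, (sub)gradient descent is
$$w_{t+1}=w_t+\frac\eta n\sum_iA_i^\top\big(y_i-\hat y(A_iw_t)\big).\tag{4}$$

> **Proposition 5 (Exact structured convergence).** Suppose that the vectors $A_i^\top(y_i-y)$, for $y\ne y_i$, have norm at most $1$ and inner product at least $\gamma$ with a common unit vector. Let $D=\max_{y,y'\in\mathcal Y}\|P(y-y')\|$. If $\eta>D^2n/\gamma^2$, then (4) reaches zero loss in finitely many steps from every initialization.

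The proof is in App. B.5. The number of structures does not enter the threshold. Multiclass sparsemax has $D^2=2$, matching the sharp binary value, and $k$-subsets have $D^2\le2k$.

## 5 Related Work

The closest work is Bao et al. (2025), from which we take the setting and the upper bound (3). Their argument, like our Lemma 1, descends from Novikoff (1962).

For the logistic loss, the analysis of Wu et al. (2024) has been sharpened in dimension two by Crawshaw and Liu (2026), and Wen et al. (2026) give tight bounds on the length of the oscillatory phase. Gong and Li (2026) obtain a polylogarithmic iteration bound with stepsize $1/\epsilon$, with an exponent depending on the margin and the rank of the data. Prop. 1 is a bound of this kind for sparse losses, at every stepsize and with no dependence on rank. Tyurin (2025) identified the batch perceptron as the large-stepsize limit of logistic GD. Prop. 4 uses this correspondence, which is exact for sparse losses.

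Loss margins were characterized by Blondel et al. (2020). Santos et al. (2024) used them to make the updates of a continuous Hopfield network exact. The proofs of Props. 2 and 4 use margins for the same purpose.

Finite termination through over-relaxation is classical for methods that process one linear inequality at a time (Motzkin and Schoenberg, 1954; Goffin, 1980). Prop. 3 is a counterpart for simultaneous nonlinear updates, without any monotonicity assumption. The dynamics behind Prop. 2 resemble chip-firing on a graph (Björner et al., 1991).

## 6 Conclusions

The polynomial rates known for GD with sparse losses are optimal for small data margins and large stepsizes, and they can be improved substantially when the margin is fixed. Exact convergence on all datasets is governed by the threshold $\phi''(0)\,n/\gamma^2$. We have not determined the optimal powers of the logarithms. Our bounds also leave a gap at margins between roughly $(\log U)^{-3/2}$ and $(\log U)^{-1/2}$, and at small margins when the stepsize is below the range of Prop. 2.

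## A Two Lemmas on Perceptron-Type Updates

Consider finitely many vectors with $\|z_i\|\le1$ and $\langle u,z_i\rangle\ge\gamma$ for a unit vector $u$, together with thresholds $m_i$. Let $w_{t+1}=w_t+\sum_ic_{t,i}z_i$, where
$$c_{t,i}\ge0,\qquad \sigma_t:=\sum_ic_{t,i}\le\bar\sigma,\qquad \sum_ic_{t,i}\big(\langle w_t,z_i\rangle-m_i\big)\le0 .\tag{5}$$
Put $r_t=\max_i(m_i-\langle w_t,z_i\rangle)_+$. The update (2) satisfies (5) with $m_i=m$ and $\bar\sigma=\eta$.

> **Lemma 1.** We have $\sum_t\sigma_t\le(2r_0+\bar\sigma)/\gamma^2$, and $\|w_t-w_0\|\le(2r_0+\bar\sigma)/\gamma$ for all $t$. In particular, $w_t$ converges to a limit $w_\infty$.

*Proof.* By (5), $\sum_ic_{t,i}\langle w_t-w_0,z_i\rangle\le r_0\sigma_t$. So step $t$ increases $\|w-w_0\|^2$ by at most $(2r_0+\bar\sigma)\sigma_t$. With $X=\sum_{s<t}\sigma_s$,
$$\gamma^2X^2\le\langle u,w_t-w_0\rangle^2\le\|w_t-w_0\|^2\le(2r_0+\bar\sigma)X .$$
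Both bounds follow. Convergence follows from $\|w_{t+1}-w_t\|\le\sigma_t$. ∎

> **Lemma 2.** Suppose that $\langle w_\infty,z_i\rangle=m_i$ for every $i$ such that $c_{t,i}>0$ infinitely often. Let $S_t=\sum_{s\ge t}\sigma_s$. Then $\gamma^2S_t\le r_t$ for all large $t$.

*Proof.* For large $t$, we have $w_\infty-w_t=\sum_id_iz_i$, where $d_i\ge0$, $\sum_id_i=S_t$, and only such indices $i$ occur. Hence
$$\gamma^2S_t^2\le\|w_\infty-w_t\|^2=\sum_id_i\big(m_i-\langle w_t,z_i\rangle\big)\le r_tS_t.\qquad∎$$

**Proof of (3).** We claim that
$$F(w_t)>\epsilon\quad\Longrightarrow\quad\sigma_t\ge c\,\frac\eta n\,(n\epsilon)^a=c\,\eta/U.\tag{6}$$
Let $x_i=(m-\langle w_t,z_i\rangle)_+$. If some $x_i\ge2m$, then $\sigma_t\ge\eta/n$. Otherwise $\ell(m-x_i)\le C\psi(x_i)^{1/a}$ for every $i$. Since $1/a>1$, summing gives $n\epsilon<C\big(\sum_i\psi(x_i)\big)^{1/a}$. This proves (6). From $w_0=0$, Lemma 1 bounds the total weight by $(2m+\eta)/\gamma^2$, and (3) follows. ∎

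For the lower bounds, define $r_\epsilon$ by $\ell(m-r_\epsilon)=n\epsilon$, and let $\mu_\epsilon=\psi(r_\epsilon)$. Then
$$r_\epsilon\asymp(n\epsilon)^{1/(1+\nu)},\qquad\mu_\epsilon\asymp(n\epsilon)^a,$$
and $r_t>r_\epsilon$ implies $F(w_t)>\epsilon$. Since $n\epsilon$ is small, we may assume $r_\epsilon\le m/4$.

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

**Upper bound.** Suppose that $F(w_t)>\epsilon$ for all $t<T$. By (6) and Lemma 1, each of these steps has weight at least $\sigma_{\min}=c\eta/U$, and their total weight is at most $S_{\max}=(2m+\eta)/\gamma^2$. Choose the constant in $\Lambda$ so that $\Lambda\ge\max\{1,\log(S_{\max}/\sigma_{\min})\}$.

We first show that, for $t<T$,
$$r_t\le R\,\sigma_t,\qquad R:=\frac{Cn}{\gamma}\left(1+\frac{(n\epsilon)^{-b}}\eta\right)\ge1.\tag{7}$$

- If $r_t\le r_\epsilon$, this follows from (6).
- If $r_\epsilon<r_t\le2m$, use $\sigma_t\ge\eta\psi(r_t)/n$ and $r_t/\psi(r_t)\le Cr_t^{1-\nu}\le C(n\epsilon)^{-b}$.
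- If $r_t>2m$, use $\sigma_t\ge\eta/n$ and the bound $r_t\le m+(2m+\eta)/\gamma$ from Lemma 1.

Call an interval $I\subseteq[0,T)$ of times **$H$-separable** if some $v$ with $\|v\|^2\le H$ satisfies $\langle v,z\rangle\ge1$ for every example $z$ violated during $I$. Let $\tau(H)$ be the greatest length of such an interval. Then $T\le\tau(\gamma^{-2})$. Also $\tau(H)=0$ for $H<1$, since some example is violated at every time before $T$.

Put $B=8/\gamma^2$. We will prove that
$$\tau(H)\le3BR\Lambda+3B\Lambda\,\tau(H-\tfrac12)\qquad(1\le H\le\gamma^{-2}).\tag{8}$$
Applying (8) at most $2/\gamma^2$ times gives $T\le2R(3B\Lambda)^{2/\gamma^2}$, which is the claimed bound.

Let $I=[s,e)$ be $H$-separable with witness $v$, and write $X(t,t')=\sum_{t\le j<t'}\sigma_j$. Let $t_1$ be the first time in $(s,e]$ for which some $t_0\in[s,t_1)$ satisfies $X(t_0,t_1)\ge Br_{t_0}$. If there is none, put $t_1=e$.

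*Before $t_1$.* For $s\le t\le t_1-2$, minimality and (7) give $X(t,t_1-1)<BR\sigma_t$. So $X(t,t_1-1)$ shrinks by a factor at least $1-1/(BR)$ when $t$ increases by one. In this range it lies between $\sigma_{\min}$ and $S_{\max}$. Therefore $t_1-s\le2+BR\Lambda\le3BR\Lambda$.

*After $t_1$.* Split $[t_1,e)$ into consecutive blocks as follows. If a block starts at $t$, let $X=X(t_0,t)$, and include all $j\in[t,e)$ with $X(t,j)\le X/B$. From one block to the next, $X$ grows by a factor exceeding $1+1/B$. Hence there are at most $1+2B\Lambda\le3B\Lambda$ blocks.

Fix a block starting at $t$, and let $\Delta=w_t-w_{t_0}$. This vector is a nonnegative combination, of total weight $X$, of examples violated during $I$. So $\langle v,\Delta\rangle\ge X$ and $\|\Delta\|\le X$, which gives
$$\|v-\Delta/X\|^2\le H-1.$$
If $z$ is violated at a time $j$ in the block, then
$$\langle\Delta,z\rangle=\langle w_j,z\rangle-\langle w_j-w_t,z\rangle-\langle w_{t_0},z\rangle\le X/B+r_{t_0}\le2X/B .$$
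Thus $v'=(v-\Delta/X)/(1-2/B)$ is a witness for the block, and
$$\|v'\|^2\le\frac{H-1}{1-\gamma^2/2}\le H-\frac12 .$$
Every block is therefore $(H-\frac12)$-separable. This proves (8).

**Lower bound.** Take $n-1$ copies of $e_1$ and one copy of $z=\beta e_1+\omega e_2$. Here $|\beta|\le1/4$, and $\omega\le1/4$ is a positive constant depending on the loss. The direction $\omega e_1+e_2$ shows that the data margin is at least $\omega/2$.

*Case $\eta\le32m$.* Take $\beta=0$. The violation of $z$ follows
$$x_{t+1}=x_t-(\eta\omega^2/n)\psi(x_t),\qquad x_0=m.$$
Reaching $m/2$ takes at least $nm/(2\eta)\ge cn(1+1/\eta)$ steps. This suffices when $b=0$.

If $b>0$, then $\nu>1$, and we can choose $\omega$ so that $32m\omega^2\psi(x)\le x/2$ on $[0,m]$. Then $x_{t+1}\ge x_t/2$, so the sequence visits $(2r_\epsilon,4r_\epsilon]$. From there, reaching $r_\epsilon$ takes at least
$$\frac{nr_\epsilon}{\eta\psi(4r_\epsilon)}\ge\frac{cn(n\epsilon)^{-b}}\eta$$
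further steps.

*Case $\eta>32m$.* By (1),
$$\langle w_1,z\rangle=\frac\eta{2n}\big((n-1+\beta)\beta+\omega^2\big),\qquad\langle w_1,e_1\rangle\ge\frac{3\eta}{16}.$$
As $\beta$ varies, the first quantity covers $[-\eta/32,\eta/32]$. So we can give the violation $x_1$ of $z$ any value in $[0,\eta/32]$.

Let $X$ be the weight accumulated from time $1$ on. While $X\le\eta/4$, we have $\langle w_t,e_1\rangle\ge\eta/8>m$. Only $z$ then contributes, and its signed violation is $x_1-X\|z\|^2\ge x_1-X/8$.

- Choose $x_1=\eta/32$. The violation exceeds $m/2$ while $X\le\eta/8$, hence for at least $n/8$ steps.
- If $b>0$, choose instead $x_1=2r_\epsilon$. Reaching $r_\epsilon$ takes at least $nr_\epsilon/(\eta\psi(2r_\epsilon))\ge cn(n\epsilon)^{-b}/\eta$ steps.

The larger of the two bounds gives the result. ∎

### B.2 Proof of Proposition 2

The upper bound is (3). For the lower bound, we build a counter that runs from a specially chosen point, and we add examples that carry GD from the origin to that point. The next lemma does the second task.

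> **Lemma 3 (Reaching a prescribed point).** There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, and let $Z$ be a multiset of at most $n/C_0$ points in the unit ball of a Euclidean space $E$. Suppose that $\langle u_0,z\rangle=\gamma_0\in(0,1/C_0]$ for a unit vector $u_0$ and all $z\in Z$. Suppose also that $\eta\ge C_0m/\gamma_0^4$, and that $w^*\in E$ satisfies
> $$\|w^*\|\le\frac{\eta}{C_0\gamma_0},\qquad\langle w^*,z\rangle\ge-m\quad(z\in Z).$$
> Then $Z$ extends to an $(n,\gamma_0/16)$-dataset in $E\oplus\mathbb R^2$ on which GD from $0$ behaves as follows, for some $J$:
> - $r_t\ge m$ for all $t\le J$;
> - the $E$-component of $w_{J+1}$ is $w^*$;
> - after time $J$, only examples in $Z$ are violated.

*Proof.* Constants in $O(\cdot)$ are absolute, and $C_0$ is sufficiently large. Let $e_1,e_2$ span the added plane. Set
$$J=\lceil\gamma_0^{-2}\rceil,\quad n'=\lfloor n/4\rfloor,\quad n''=n-2n'-|Z|,\quad s=\frac{\eta n'}n,\quad s'=\frac{\eta n''}{4n}.$$
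Then $n''\ge n/3$, $s\in[\eta/5,\eta/4]$ and $s'\in[\eta/12,\eta/4]$. Define vectors in $E$ by
$$y=\frac{m(2J+1)}{\gamma_0}u_0,\qquad\zeta=\frac{w^*-y}{sJ},\qquad\xi=\frac1{n''}\Big(\frac{2n}\eta y-2n'\zeta-\sum_{z\in Z}z\Big).$$
The hypotheses give $\|y\|=O(\eta\gamma_0/C_0)$, $\|\zeta\|=O(\gamma_0/C_0)$ and $\|\xi\|=O(1/C_0)$.

Add $n'$ copies of each of $q_+,q_-$, and $n''$ copies of $p$, where
$$q_\pm=\pm\tfrac12e_1+\beta e_2+\zeta,\qquad p=\frac{n'}{2n''}e_1+\tfrac12e_2+\xi .$$
We will choose $\beta\in[\gamma_0/8,\gamma_0]$. All these vectors have norm at most $1$, and $(u_0+e_2)/\sqrt2$ separates the whole dataset with margin at least $\gamma_0/16$.

We claim that
$$w_t=(-1)^{t-1}\frac s4e_1+(s'+ts\beta)e_2+y+(t-1)s\zeta\qquad(1\le t\le J+1).\tag{9}$$
At time $0$, every example has violation $m$ and coefficient $\eta/(2n)$. The definition of $\xi$ then gives (9) for $t=1$. It remains to evaluate the three types of examples at the points (9).

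*The examples $q_\pm$.* Let $d=\beta^2+\|\zeta\|^2$. Then
$$\langle w_t,q_\pm\rangle-m=g_t\pm(-1)^{t-1}\frac s8,\qquad g_t:=\beta s'+\langle y,\zeta\rangle-m-s\|\zeta\|^2+tsd .$$
Choose $\beta$ so that $g_J=s/8-sd/2$. This equation has the form
$$\beta s'/s+(J+\tfrac12)\beta^2+O(1/C_0)=\tfrac18,$$
where the error term does not depend on $\beta$. The left side is below $1/8$ at $\beta=\gamma_0/8$ and above $1/8$ at $\beta=\gamma_0$, so a solution exists.

We have $sd/2\ge\eta\gamma_0^2/640\ge2m$ and $g_t\ge-s/8$. So for $1\le t\le J$, one of $q_\pm$ is satisfied and the other has violation at least $2m$. By (1), the copies of the latter contribute exactly $s$ times that vector, which is the increment required by (9). At time $J+1$, both scores are at least $m+sd/2$.

*The examples in $Z$.* For $1\le t\le J$, put $\vartheta=(t-1)/J\le1-1/J$. Then
$$\langle w_t,z\rangle-m=2mJ(1-\vartheta)+\vartheta(\langle w^*,z\rangle-m)\ge0 .$$

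*The example $p$.* For $1\le t\le J+1$,
$$\langle w_t,p\rangle\ge-\frac{3s}{32}+\frac{s'+ts\beta}2-\|\xi\|\big(\|y\|+ts\|\zeta\|\big)\ge\frac\eta{64}+\frac{ts\beta}4>m .$$
At time $J+1$, this score is at least $m+\eta/(160\gamma_0)$.

This proves (9), and with it the first two conclusions.

For the last conclusion, continue from $w_{J+1}$ using only the terms of (2) that belong to $Z$. Apply Lemma 1 with initial violation at most $2m$ and $\bar\sigma=\eta/C_0$. The total weight is at most $S=2\eta/(C_0\gamma_0^2)$, and the displacement is at most $2\eta/(C_0\gamma_0)$.

The score of $p$ therefore falls by at most $2\eta\|\xi\|/(C_0\gamma_0)\le\eta/(160\gamma_0)$. For $z\in Z$, the definition of $\zeta$ gives $\langle z,\zeta\rangle\ge-4m/s$. So the scores of $q_\pm$ fall by at most
$$\frac{4mS}s\le\frac{40m}{C_0\gamma_0^2}\le\frac{\eta\gamma_0^2}{640}\le\frac{sd}2 .$$
The added examples stay satisfied, and the continuation is the actual GD trajectory. ∎

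We now build the counter.

**Parameters.** Let
$$L=\log_2(n/\mu_\epsilon)\asymp\log U,\qquad M=\lfloor n/(3C_0L)\rfloor .$$
The hypothesis on $n$ ensures $M\ge8$. Let $k$ be the largest integer with $M2^{-k}>\mu_\epsilon$. Since $\mu_\epsilon\le1/2$,
$$3\le k\le L,\qquad \mu_\epsilon<M2^{-k}\le2\mu_\epsilon\le1 .$$
Put
$$N=2k+1,\qquad\delta=(16N\gamma)^2,\qquad Q=\eta M/n,\qquad h=2^{-k}Q .$$
The hypotheses on $\gamma$ and $\eta$ ensure $\delta\le1/k$ and $Q\ge32m$.

**The data.** Form a weighted graph with one vertex $o$ at level $0$, and two vertices $(j,0),(j,1)$ at each level $j=1,\dots,k$. Join $o$ to both level-1 vertices with weight $1/2$. For $1\le j<k$, join every level-$j$ vertex to every level-$(j+1)$ vertex with weight $1/4$.

Let $K$ be the graph Laplacian, with $\delta$ added to the two diagonal entries at level $k$. Those entries equal $1/2+\delta$, and all other diagonal entries equal $1$. Since the graph is connected, $K$ is positive definite. It is therefore the Gram matrix of a basis $(z_v)$ of $\mathbb R^N$ with $\|z_v\|\le1$.

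Let $Z$ contain one copy of $z_o$ and $M$ copies of every other $z_v$. Then $|Z|=1+2kM\le n/C_0$.

Substitution shows that the solution of $Kf=\mathbf1$ depends only on the level, and is given by
$$f_k=\frac N{2\delta},\qquad f_j=f_{j+1}+2j+1\quad(0\le j<k).$$
Thus $N/(2\delta)\le f_j\le N/(2\delta)+k^2\le N/\delta$. Let $u_0$ be the unit vector along $\sum_vf_vz_v$. Then for every $v$,
$$\langle u_0,z_v\rangle=\gamma_0:=(\mathbf1^\top K^{-1}\mathbf1)^{-1/2}\in[16\gamma,23\gamma].\tag{10}$$

**The schedule.** Say that $v$ *fires* an amount $x$ when $xz_v$ is added to $w$. Consider the following schedule:

- $o$ fires $h$ at every time;
- $(j,i)$ fires $2^jh$ at the times $t\equiv j+i2^{j-1}\pmod{2^j}$.

Write $x_v(t)=m-\langle w_t,z_v\rangle$. When $v$ fires, $x_v$ decreases by $K_{vv}$ times the amount fired. The value of $x$ at each neighbor increases by the edge weight times that amount.

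The schedule has two properties.

*Balance.* Over any $2^j$ consecutive steps, a level-$j$ vertex has net change $0$ if $j<k$, and $-\delta Q$ if $j=k$. To see this, note that level $j\ge1$ fires once every $2^{j-1}$ steps.

- At each step, $o$ loses $h$ and receives $\frac12\cdot2h$.
- In $2^j$ steps, a vertex at level $j\ge1$ loses $K_{vv}2^jh$.
- In the same period it receives $2^{j-1}h$ from the level below. This is $4\cdot\frac14\cdot2^{j-1}h$ for $j\ge2$, and $2\cdot\frac12\cdot h$ for $j=1$.
- If $j<k$, it also receives $\frac14\cdot2^{j+1}h$ from the level above.

*Triggering.* If a vertex at level $j\ge1$ fires at time $t$, then level $j-1$ fires at time $t-1$. That firing raises the vertex's value by at least $2^jh/8$.

**GD follows the schedule.** Let $\psi^{-1}$ denote the inverse of $\psi$ on $[0,2m]$. Define
$$\rho_0=\psi^{-1}(M2^{-k}),\qquad\rho_j=\psi^{-1}(2^{j-k})\quad(1\le j<k),\qquad\rho_k=Q/8 .$$
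For $\mu\in[2^{-k},1]$, we have $\mu\ge\mu_\epsilon/n$. Since $Q\ge c\eta/L$, the hypothesis on $\eta$ gives
$$\psi^{-1}(\mu)/\mu\le C\mu^{1/\nu-1}\le CU^{b/a}\le Q/8 .$$
Consequently,
$$\rho_j\le2^jh/8\qquad(1\le j\le k).\tag{11}$$

Because the $z_v$ form a basis, we may prescribe all the values $x_v(0)$. Choose the initial point $w^*$ so that, under the schedule, each level-$j$ vertex has value $\rho_j$ at its first firing time $t\ge0$.

By balance, a vertex at level $j<k$ has value $\rho_j$ at every firing. Its GD coefficient is then $\frac\eta nM2^{-k}=h$ for $j=0$, and $Q2^{j-k}=2^jh$ for $j\ge1$. These are the scheduled amounts.

A level-$k$ vertex has value $Q/8-i\delta Q$ at its $(i+1)$-th firing. At times $t<T_0:=2^k/(16\delta)$, this value is at least $Q/16\ge2m$. By (1), its GD coefficient is exactly $Q=2^kh$, again the scheduled amount.

While a vertex waits for its next firing, its value is nondecreasing. By triggering and (11), the value is at most zero one step before that firing. It is therefore at most zero throughout the wait, and its GD coefficient is zero.

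By induction, the GD updates from $Z$ follow the schedule at all times $t<T_0$. During this period, $x_o(t)=\rho_0>r_\epsilon$.

**Starting from the origin.** Since $k\ge3$, level $k$ does not fire at time $0$. So $x_v(0)\le2m$ for every $v$. Each vertex receives at most $Q$ before its first firing, so $x_v(0)\ge-Q$. Hence
$$-m\le\langle w^*,z_v\rangle\le2Q.$$
The matrix $K$ is positive definite with nonpositive off-diagonal entries, so $K^{-1}$ is entrywise nonnegative. It follows that
$$\|w^*\|^2=\sum_{v,v'}\langle w^*,z_v\rangle\,(K^{-1})_{vv'}\,\langle w^*,z_{v'}\rangle\le\left(\frac{2Q}{\gamma_0}\right)^2\le\left(\frac{\eta}{C_0\gamma_0}\right)^2 .$$

Together with (10) and the hypotheses on $\gamma$ and $\eta$, this verifies the assumptions of Lemma 3. The lemma gives an $(n,\gamma)$-dataset in dimension $2k+3$. On it, GD from the origin keeps $r_t>r_\epsilon$ while approaching $w^*$, and then runs the counter. Therefore
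$$T^\star\ge T_0\ge\frac{M}{32\mu_\epsilon(16N\gamma)^2}\ge\frac{c\,U}{\gamma^2\log^3U}.\qquad∎$$

### B.3 Proof of Proposition 3

By Lemma 1, $w_t\to w_\infty$ and $\sigma_t\to0$. Since
$$\frac\eta n\psi(r_t)\le\sigma_t\le\eta\psi(r_t),\tag{12}$$
we have $r_t\to0$, and hence $F(w_\infty)=0$.

An example violated infinitely often must have score exactly $m$ at the limit, so Lemma 2 applies. Also $r_t\le\|w_t-w_\infty\|\le S_t$. Thus for all large $t$,
$$\gamma^2S_t\le r_t\le S_t.\tag{13}$$

*Part 1.* Suppose that $r_t>0$ for all $t$. By (12) and (13), for large $t$,
$$\frac\eta n\psi(r_t)\le\sigma_t\le S_t\le\frac{r_t}{\gamma^2}.$$
Dividing by $\psi(r_t)$ and letting $t\to\infty$ gives $\eta\le\lambda n/\gamma^2$.

*Part 2.* In one dimension, take $z_1=\gamma$ and $z_2=\dots=z_n=1$. Choose $r_0\in(0,m(1-\gamma))$ so small that $(\eta\gamma^2/n)\psi(r)<r$ on $(0,r_0]$, and start from $w_0=(m-r_0)/\gamma$. Only $z_1$ is ever violated, and
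$$r_{t+1}=r_t-(\eta\gamma^2/n)\psi(r_t)\in(0,r_t)$$
for every $t$.

*Part 3.* By (12) and (13), the ratios $(S_t-S_{t+1})/S_t^\nu$ and $F(w_t)/S_t^{1+\nu}$ are eventually bounded above and away from zero. For $\nu=1$, this gives geometric decay. For $\nu>1$, we have $S_{t+1}/S_t\to1$, so the increments of $S_t^{1-\nu}$ eventually lie between two positive constants. Hence $S_t=\Theta(t^{-1/(\nu-1)})$ and $F(w_t)=\Theta(t^{-1/b})$. ∎

### B.4 Proof of Proposition 4

*Part 1.* Let $\chi(x)$ equal $1$, $\frac12$ or $0$ according as $x$ is negative, zero or positive. Define
$$v_0=0,\qquad v_{t+1}=v_t+\frac1n\sum_i\chi(\langle v_t,z_i\rangle)z_i .$$
Lemma 1 with zero thresholds bounds the total weight by $\gamma^{-2}$. Until all scores are positive, each step has weight at least $1/(2n)$. So all scores are positive at some time $T\le2n/\gamma^2$.

Let $\xi$ be the smallest nonzero value of $|\langle v_t,z_i\rangle|$ over all $i$ and $t\le T$, and put $\eta_0=m/\xi$. For $\eta\ge\eta_0$, (1) gives $\psi(m-\eta x)=\chi(x)$ whenever $x=0$ or $|x|\ge\xi$. By induction, $w_t=\eta v_t$ for $t\le T$. Every score at $w_T$ is at least $\eta\xi\ge m$, so $F(w_T)=0$.

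*Part 2.* Use the datasets from the lower bound in App. B.1. For $\eta\le32m$, we showed there that $x_{t+1}\ge x_t/2>0$.

For $\eta>32m$, choose $0<x_1\le\omega^2\eta/4$ so small that $\eta\psi(x)<x$ on $(0,x_1]$. As long as only $z$ contributes, its violation remains positive, and the accumulated weight is at most $x_1/\|z\|^2\le\eta/4$. The other examples therefore stay satisfied, and $z$ stays violated forever. ∎

### B.5 Proof of Proposition 5

For $y\ne y_i$, set
$$z_{i,y}=A_i^\top(y_i-y),\qquad m_{i,y}=\langle Py_i,y_i-y\rangle .$$
By first-order optimality, example $i$ has zero loss exactly when $\langle w,z_{i,y}\rangle\ge m_{i,y}$ for every $y\ne y_i$.

Fix $t$ and $i$. Write $\theta=A_iw_t$, and express $\hat y=\hat y(\theta)$ as a convex combination $\sum_yp(y)y$. Then (4) has coefficients $c_{t,i,y}=\eta p(y)/n$ for $y\neq y_i$. Optimality of $\hat y$ gives
$$\sum_{y\ne y_i}p(y)\big(\langle w_t,z_{i,y}\rangle-m_{i,y}\big)=\langle\theta-P\hat y,y_i-\hat y\rangle-\|P(y_i-\hat y)\|^2\le0 .$$
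So (5) holds with $\bar\sigma=\eta$. By Lemma 1, $w_t$ converges and $\sigma_t\to0$.

Let $\pi=1-p(y_i)\le n\sigma_t/\eta$. For large $t$ we have $\pi<1$, so $y_i$ is in the support of $p$. Every point of that support maximizes $\langle\theta-P\hat y,\cdot\rangle$ over $\mathcal Y$. Now write
$$m_{i,y}-\langle w_t,z_{i,y}\rangle=\langle\theta-P\hat y,y-y_i\rangle+\langle P(\hat y-y_i),y-y_i\rangle .$$
The first term on the right is nonpositive, and it is zero if $p(y)>0$. The second has absolute value at most $\pi D^2$.

It follows that $r_t\le D^2n\sigma_t/\eta$ for large $t$, and that every constraint used infinitely often is tight at $w_\infty$. Lemma 2 then gives, for large $t$,
$$\gamma^2\sigma_t\le\gamma^2S_t\le r_t\le D^2n\sigma_t/\eta .$$
If $\eta>D^2n/\gamma^2$, this forces $\sigma_t=0$, and hence $r_t=0$. ∎
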